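# Minimax Regret Estimation With Unknown Noise Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eldar's minimax regret estimators recover a random vector of length $m$ from $n$ noisy linear measurements, assuming that the noise eigenvectors are aligned with the model matrix. The $n-m$ noise-only measurements then play no role. We show that they become decisive when the noise covariance is only known to lie between two matrices. Suppose that the signal covariance is known and the two bounds are proportional. If $n\ge 2m$, the linear minimax difference regret and ratio regret estimators are explicit convex combinations of two Wiener filters, with no commutation assumption. If $n=2m-1$, computing either minimax value is NP-hard, even when the bounds are multiples of the identity. For such bounds and any $n\ge m$, both problems are second-order cone programs, provided that the signal is white or the model matrix has orthogonal columns of equal norm. We also give the difference regret estimator when both covariances lie between multiples of the identity, $n\ge2m$, and the channel gains exceed an explicit level.

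**Index Terms**—Covariance uncertainty, linear estimation, matching, minimax regret, NP-hardness.

## I. INTRODUCTION

A Wiener filter for the model $y=Hx+w$ requires the covariances of the signal and the noise. When these are uncertain, the classical remedy is to minimize the worst case mean-squared error (MSE) [4]. The competitive approach of Eldar and Merhav [2], [3] instead minimizes the worst case difference, or ratio, between the MSE and that of the Wiener filter for the true model.

Eldar [1] extended this approach to uncertain noise. Her regret estimators assume a *structured* model, in which the eigenvectors of the covariances are the singular vectors of $H$ and only the eigenvalues vary. As noted in [1], the noise outside the range of $H$ is then irrelevant.

If the noise eigenvectors are unknown, however, the noise-only measurements may be correlated with the noise that corrupts the signal. The informed filter can use them for noise cancellation, while the robust filter does not know even the sign of the correlation. We ask how the minimax regret problem depends on the number of these measurements.

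The question appears not to have been treated. Mittelman and Miller [5] allow more general signal uncertainty by modifying the regret criterion. Nietert and Kuhn [6] give an exact convex reformulation of minimax regret over a Wasserstein ball, which does not cover matrix intervals. Closest to our formulas are the Kantorovich-type bounds of Cleveland [7], Bloomfield and Watson [8], Knott [9], and Rao [10]. The condition $n\ge2m$ and extremal configurations made of coordinate pairs are familiar from [8]–[10]. Those results bound the loss of a prescribed estimator, whereas we optimize the estimator at a finite signal-to-noise ratio (SNR).

Section II states the model. In Section III we derive closed forms and determine exactly when their values are minimax. Section IV proves NP-hardness one measurement below this threshold. In Section V we solve two standard cases for every $n$, using a pairing lemma whose proof adapts a method of Huang [11] from the Marcus–de Oliveira determinant problem. Section VI compares the results with the structured solution.

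## II. PROBLEM FORMULATION AND UNCERTAINTY MODEL

Matrices are complex, $(\cdot)^*$ is the conjugate transpose, and $\le$ is the semidefinite order. In the model $y=Hx+w$, the matrix $H$ is $n\times m$ of rank $m$. The vectors $x$ and $w$ are uncorrelated and have zero mean and covariances $C_x>0$ and $C$. Except in Section III-B, $C_x$ is known. The noise covariance lies in the band
$$C_L\le C\le C_U,\qquad C_L>0,\quad D=C_U-C_L>0. \tag{1}$$
We call the band *white* if $C_L=LI$ and $C_U=UI$ for scalars $L<U$. The spectral-norm balls of positive definite matrices in the unstructured model of [1] are bands of the form (1).

Let $\mathrm{MSE}(G,C)$ be the MSE of $\hat x=Gy$, and $\mathrm{MSE}^0(C)$ its minimum over $G$. The minimax difference and ratio regrets are
$$\mathcal D=\min_G\max_C\{\mathrm{MSE}(G,C)-\mathrm{MSE}^0(C)\},\qquad \mathcal R=\min_G\max_C\frac{\mathrm{MSE}(G,C)}{\mathrm{MSE}^0(C)}.$$
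As in [1], we treat both through
$$\mathcal L_\gamma(G,C)=\mathrm{MSE}(G,C)-\gamma\,\mathrm{MSE}^0(C).$$

We use the following *averaging argument*. Suppose that $\mathcal L_\gamma(G_0,\cdot)\le v$ throughout the uncertainty set, with equality on the support of a distribution whose mean covariance has Wiener filter $G_0$. The MSE is affine in the covariances, so every $G\ne G_0$ has average $\mathcal L_\gamma$ larger than $v$. Thus $G_0$ is the unique minimax solution.

Finally, let $\kappa>1$ be the largest eigenvalue of $C_L^{-1}C_U$, and define
$$\mathcal N=\{v: H^*v=0,\ C_Uv=\kappa C_Lv\},\qquad r=\dim\mathcal N .$$
Thus $r$ counts the noise-only directions of greatest relative uncertainty. For proportional bounds, $r=n-m$. For a spectral-norm ball around white noise plus interference of rank $k$, we have $r\ge n-m-k$.

## III. CLOSED-FORM MINIMAX REGRET ESTIMATORS

### A. Known Signal Covariance

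Let $G_L,G_U$ be the Wiener filters for $C_L,C_U$. Denote their error covariances by $E_L,E_U$, and the traces of these by $e_L,e_U$.

**Theorem 1:** If $r\ge m$, the minimax difference and ratio regret estimators over (1) are unique, and
$$G_{\rm diff}=\frac{G_L+\sqrt\kappa\,G_U}{1+\sqrt\kappa},\qquad \mathcal D=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(e_U-e_L), \tag{2}$$
$$G_{\rm ratio}=\frac{\sqrt{e_U}\,G_L+\sqrt{\kappa e_L}\,G_U}{\sqrt{e_U}+\sqrt{\kappa e_L}},\qquad \mathcal R=\left(\frac{\sqrt{e_L}+\sqrt{\kappa e_U}}{\sqrt{e_U}+\sqrt{\kappa e_L}}\right)^2. \tag{3}$$
If $r<m$, then $\mathcal D$ and $\mathcal R$ are strictly smaller than these expressions, and $\mathcal D$ is at least $r/m$ times the expression in (2).

*Proof:* We derive a sum-of-squares identity and then determine when its terms vanish. Fix $0<t<1$ and put
$$G_t=tG_L+(1-t)G_U,\quad s=1+(\kappa-1)t,\quad \gamma=s^2/\kappa,$$
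$$v_t=(\kappa-1)\left[(1-t)^2e_U/\kappa-t^2e_L\right].$$

Let $J=[H\ \ I]$ and $S(C)=\operatorname{diag}(C_x,C)$. An estimator $G$ has error covariance $FS(C)F^*$, where $F=[I\ \ 0]-GJ$. It is the Wiener filter for $C$ exactly when $FS(C)J^*=0$. Let $F_L,F_U,F_t$ correspond to $G_L,G_U,G_t$, and let $Y_L,Y_U$ be the covariances of $y$ under $C_L,C_U$.

For arbitrary $G$, set $Z_1=sF-F_t$ and $Z_2=sF-\kappa F_t$. Expanding, with $S=S(C)$, gives
$$\kappa Z_1SZ_1^*-Z_2SZ_2^*=(\kappa-1)(s^2FSF^*-\kappa F_tSF_t^*).$$
In terms of $V=G_t-sG+(\kappa-1)tG_L$, which ranges over all $m\times n$ matrices,
$$Z_1=(\kappa-1)tF_L+VJ,\qquad Z_2=-(\kappa-1)(1-t)F_U+VJ.$$
The last $n$ columns of these matrices are
$$N_1=V-(\kappa-1)tG_L,\qquad N_2=V+(\kappa-1)(1-t)G_U.$$
Expand the $Z_1$ term around $C_L$ and the $Z_2$ term around $C_U$. The cross terms vanish by the Wiener condition, and we obtain
$$\begin{aligned}&\kappa(\kappa-1)\left[v_t+\gamma\,\mathrm{MSE}(G,C)-\mathrm{MSE}(G_t,C)\right]\\ &\quad=\operatorname{Tr}\left[\kappa N_1(C-C_L)N_1^*+N_2(C_U-C)N_2^*+V(\kappa Y_L-Y_U)V^*\right].\end{aligned}\tag{4}$$
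The matrix $\kappa Y_L-Y_U=(\kappa-1)HC_xH^*+\kappa C_L-C_U$ is positive semidefinite with null space $\mathcal N$. Hence (4) is nonnegative, and $\mathcal L_\gamma(G_t,C)\le v_t$.

Equality holds at $C$ if and only if some $V$ satisfies
$$\operatorname{range}V^*\subseteq\mathcal N,\qquad N_1(C-C_L)=0,\qquad N_2(C_U-C)=0. \tag{5}$$
The last two conditions imply $N_1DN_2^*=0$. Conversely, if $N_1DN_2^*=0$, they hold for $C=C_L+D^{1/2}PD^{1/2}$, where $P$ is the orthogonal projection onto the range of $D^{1/2}N_2^*$.

The first condition in (5) gives $DV^*=(\kappa-1)Y_LV^*=(1-1/\kappa)Y_UV^*$, so that $G_LDV^*=G_UDV^*=0$. Also,
$$G_LDG_U^*=C_xH^*(Y_L^{-1}-Y_U^{-1})HC_x=E_U-E_L>0.$$
Thus $N_1DN_2^*=0$ becomes
$$VDV^*=(\kappa-1)^2t(1-t)(E_U-E_L). \tag{6}$$
This has a solution with $\operatorname{range}V^*\subseteq\mathcal N$ exactly when $r\ge m$. If $r<m$, compactness therefore gives $\max_C\mathcal L_\gamma(G_t,C)<v_t$.

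If $r\ge m$, take solutions $\pm V$ of (6) and corresponding covariances $C_\pm$. Since $(\kappa-1)F_t=Z_1-Z_2$, (5) gives
$$(\kappa-1)F_tS(C_\pm)J^*=\pm V(Y_L-Y_U).$$
Hence $G_t$ is the Wiener filter for $(C_++C_-)/2$, and the averaging argument applies.

Choosing $t=1/(1+\sqrt\kappa)$ makes $\gamma=1$ and gives (2). Choosing $t=\sqrt{e_U}/(\sqrt{e_U}+\sqrt{\kappa e_L})$ makes $v_t=0$ and gives (3). The same choices give the strict inequalities when $r<m$.

Finally, let $0<r<m$, and let the columns of $B^*$ be $r$ leading orthonormal eigenvectors of $E_U-E_L$. The regret in estimating $x$ is at least that in estimating $Bx$. The proof above applies to $Bx$, with $[B\ \ 0]$ in place of $[I\ \ 0]$, and (6) is now a solvable $r\times r$ equation. The lower bound follows from $\operatorname{Tr}B(E_U-E_L)B^*\ge(r/m)(e_U-e_L)$. $\square$

The weights in (2) depend only on $\kappa$, and not on $H$, $C_x$, or the SNR. The ratio solution (3) needs no line search, in contrast with its structured counterpart [1, Sec. V-B].

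### B. Signal and Noise Uncertainty

We now let the eigenvectors of both covariances be unknown. We work in the singular-vector bases of $H$, so that $H$ is diagonal with entries $\sigma_i>0$.

**Theorem 2:** Let $n\ge2m$, $0<lI\le C_x\le uI$, and $LI\le C\le UI$. Put $\bar\delta=\sqrt{lu}$ and $\bar\theta=\sqrt{LU}$, and suppose that
$$\sigma_i^2(1/\bar\theta-1/U)\ge 1/l-1/\bar\delta,\qquad 1\le i\le m. \tag{7}$$
Then the difference regret, maximized over both covariances, is minimized by $\hat x_i=d_iy_i/\sigma_i$, where
$$d_i=\min\left\{h(u\sigma_i^2),\ \frac{\bar\delta\sigma_i^2}{\bar\delta\sigma_i^2+\bar\theta}\right\},\qquad h(\lambda)=\frac{\lambda(\lambda+\bar\theta)}{(\lambda+L)(\lambda+U)}. \tag{8}$$

*Proof:* Let $G$ be this estimator, and let $K=\operatorname{diag}(k_i)$ with $k_i=\bar\theta d_i/\sigma_i^2$. Then $KH^*=\bar\theta G$. Apply $A^{-1}\ge2K-KAK$ to $A=C_x^{-1}+H^*C^{-1}H$, together with
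$$C+LUC^{-1}\le(L+U)I,\qquad C_x+luC_x^{-1}\le(l+u)I.$$
With $\delta_i=(C_x)_{ii}$, the regret of $G$ is at most
$$\sum_i\left[(1-d_i)^2\delta_i+k_i^2\frac{l+u-\delta_i}{lu}+(L+U)\frac{d_i^2}{\sigma_i^2}-2k_i\right]. \tag{9}$$
By (8), the $i$th term is nondecreasing in $\delta_i$. It is constant if $d_i$ equals the second entry of the minimum.

To attain (9), take $C_x$ diagonal with $\delta_i\in\{l,u\}$. Put $\lambda=\sigma_i^2\delta_i$ and $z=1/(\bar\theta d_i)-1/\lambda$. If $z\in[1/U,1/L]$, place on coordinates $i,m+i$ a real noise block with eigenvalues $L,U$ and $(C^{-1})_{ii}=z$. Give its off-diagonal entry a uniformly random sign, and give unused coordinates variance $L$. Then $A^{-1}=K$ and (9) is exact. Moreover, $C_{ii}=L+U-LUz$, so
$$d_iC_{ii}-(1-d_i)\lambda=\frac{(\lambda+L)(\lambda+U)}{\lambda}\,\big(d_i-h(\lambda)\big). \tag{10}$$
The averaging argument applies if (10) has mean zero for each $i$.

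If $d_i=h(u\sigma_i^2)$, take $\delta_i=u$. Then (10) vanishes, and
$$z=\frac{\lambda+L+U-\bar\theta}{\bar\theta(\lambda+\bar\theta)}\in[1/\bar\theta,1/L].$$
Otherwise, $h(\lambda)<\lambda/(\lambda+\bar\theta)$ shows that $h(l\sigma_i^2)<d_i<h(u\sigma_i^2)$. A mixture of $\delta_i=l$ and $\delta_i=u$ then gives mean zero. Here $z=1/\bar\theta+(1/\bar\delta-1/\delta_i)/\sigma_i^2$. This lies in $[1/U,1/L]$ by (7), because $1/\bar\delta-1/u\le1/l-1/\bar\delta$ and $1/\bar\theta-1/U\le1/L-1/\bar\theta$. $\square$

## IV. ONE MEASUREMENT BELOW THE THRESHOLD

For a white band, Theorem 1 solves both problems when $n=2m$. Removing one measurement changes their complexity.

**Theorem 3:** Given rational $H$, $C_x$, $\epsilon\in(0,1)$, and $\tau$, with $n=2m-1$, it is NP-hard to decide whether $\mathcal D\ge\tau$ for the band $\|C-I\|\le\epsilon$. The same holds for $\mathcal R$.

*Proof:* We reduce the regret to a quadratic problem and embed in it the $2\to4$ norm of a projection. Hardness of $2\to4$ norms is due to Barak *et al.* [12]. We include a direct reduction for the instances needed here.

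Let $G_0$, $Y_0$, and $e_0$ be the Wiener filter, the covariance of $y$, and the minimum MSE for $C=I$. Define
$$\Psi=\max_{\Delta=\Delta^*,\ \|\Delta\|\le1}\operatorname{Tr}(G_0\Delta Y_0^{-1}\Delta G_0^*).$$
At $C=I+\epsilon\Delta$, the regret of $G_0$ is $\epsilon^2\operatorname{Tr}(G_0\Delta Y^{-1}\Delta G_0^*)$, where $Y=Y_0+\epsilon\Delta$ lies between $(1\pm\epsilon)Y_0$. No estimator has smaller average regret over the two points $\pm\Delta$. Since $\mathrm{MSE}^0(C)$ lies between $(1\pm\epsilon)e_0$,
$$\mathcal D,\ \ e_0(\mathcal R-1)\ \in\ \left[\frac{\epsilon^2\Psi}{(1+\epsilon)^2},\ \frac{\epsilon^2\Psi}{(1-\epsilon)^2}\right]. \tag{11}$$

Given $m\times m$ matrices $K$ invertible and $0<\Theta<I$, choose
$$H=\begin{bmatrix}H_1\\0\end{bmatrix},\quad H_1=\Theta K^{-1},\quad C_x=H_1^{-1}\Theta(I-\Theta)^{-1}H_1^{-*}.$$
Then $G_0=[K\ \ 0]$ and $Y_0^{-1}=I-\operatorname{diag}(\Theta,0)$. By convexity, we may restrict the maximum defining $\Psi$ to $\Delta^2=I$.

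The leading $m\times m$ blocks of these $\Delta$ are exactly the Hermitian $T$ with $\|T\|=1$. Indeed, $I-T^2=\Delta_{12}\Delta_{12}^*$ has rank at most $m-1$. Conversely, if one eigenvalue of $T$ is $\pm1$, each of the other $m-1$ can be completed to a $2\times2$ reflection. Therefore
$$\Psi=\|K\|_F^2-\mu,\qquad \mu=\min_{T=T^*,\ \|T\|=1}\operatorname{Tr}(KT\Theta TK^*). \tag{12}$$

Now take an instance of the NP-complete problem PARTITION [14]: given positive integers $a=(a_1,\dots,a_p)$, $p\ge2$, decide whether $a^T\varsigma=0$ for some sign vector $\varsigma$. Construct in polynomial time an $m\times p$ sign matrix $A$ such that a uniformly chosen row has unbiased, four-wise independent entries [13]. For real unit $z$,
$$\|Az\|^2=m,\qquad \|Az\|_4^4=m(3-2\|z\|_4^4).$$
Let $\Pi$ be the orthogonal projection onto $\{Az:a^Tz=0\}$, and let $\eta=\max_{\|v\|=1}\|\Pi v\|_4^4$. Real $v$ suffice, since $\|\Pi v\|_4^2\le\|\Pi\operatorname{Re}v\|_4^2+\|\Pi\operatorname{Im}v\|_4^2$.

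If a partition exists, then $\eta=\eta_0:=(3-2/p)/m$. Otherwise, for a unit vector $z\perp a$ with sign vector $\varsigma$,
$$1\le|a^T(\varsigma-\sqrt p\,z)|^2\le p^2\|a\|^2\left(\|z\|_4^4-1/p\right).$$
In that case $\eta\le\eta_0-g$, where $g=2/(mp^2\|a\|^2)$.

Set $\omega=12/g$ and
$$\Omega=\operatorname{diag}(\omega,\dots,\omega^m),\quad F=\Pi+\omega(I-\Pi),\quad K=\Omega F,\quad \Theta=\tfrac14F\Omega^{-2}F.$$
Then $0<\Theta\le I/4$. The objective in (12) equals $\frac14\sum_{i,j}\chi_{ij}|(FTF)_{ij}|^2$, where $\chi_{ij}=(\omega^{2(i-j)}+\omega^{2(j-i)})/2$. Write $\|T\|=\max_{\|v\|=1}|v^*Tv|$ and maximize over $T$ by the Cauchy–Schwarz inequality. This gives
$$\frac1{4\mu}=\max_{\|v\|=1}\sum_{i,j}\frac{|\xi_i|^2|\xi_j|^2}{\chi_{ij}},\qquad \xi=F^{-1}v.$$
Here $\|\xi\|\le1$ and $\|\xi-\Pi v\|\le1/\omega$. Also $\chi_{ii}=1$, while $\chi_{ij}\ge\omega^2/2$ for $i\ne j$. Hence $\eta\le1/(4\mu)\le\eta+6/\omega=\eta+g/2$.

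It follows that $\Psi\ge\Psi_1$ if a partition exists and $\Psi\le\Psi_2$ otherwise, where
$$\Psi_1=\|K\|_F^2-\frac1{4\eta_0}>\Psi_2=\|K\|_F^2-\frac1{4\eta_0-2g}>0.$$
With $\epsilon=(\Psi_1-\Psi_2)/(8\Psi_1)$, the bounds (11) separate the two cases. All data are rational and have polynomial length. $\square$

The reduction uses large numbers, so it establishes NP-hardness only in the ordinary sense. Indeed, for $n=2m-1$ and $m\ge2$, Theorem 1 shows that $G_{\rm diff}$ is within a factor $m/(m-1)$ of optimal.

## V. ARBITRARY NUMBER OF MEASUREMENTS

Two standard cases remain tractable for all $n$. Suppose that the band is white and that $C_x=cI$ or $H^*H=cI$. In suitable orthonormal bases, $H$ and $C_x$ are diagonal, with entries $\sigma_i$ and $\delta_i$.

Consider estimators $\hat x_i=g_iy_i$ with real gains, and put $\sigma_i=\delta_i=g_i=0$ for $m<i\le n$. Define
$$\lambda_i=\sigma_i^2\delta_i,\quad b_i=\frac{\lambda_i+U}{\lambda_i+L},\quad \nu_i=\frac{\delta_i\lambda_i(U-L)}{(\lambda_i+L)(\lambda_i+U)},\quad w_{ij}=(\nu_i-\nu_j)(b_j-b_i),$$
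$$f_i(\theta)=\delta_i(1-g_i\sigma_i)^2+g_i^2\theta-\gamma\frac{\delta_i\theta}{\lambda_i+\theta}.$$

**Theorem 4:** Let the band be white, and let $C_x=cI$ or $H^*H=cI$. Impose the constraints
$$0\le\alpha_i\le t_i-f_i(L),\qquad 0\le\beta_i\le t_i-f_i(U),\qquad 1\le i\le n, \tag{13}$$
$$S_{ij}:=\left(\sqrt{b_i(\alpha_i+\beta_j)}+\sqrt{b_j(\beta_i+\alpha_j)}\right)^2\ge\gamma w_{ij},\qquad i\ne j, \tag{14}$$
on the variables $g_i,t_i,\alpha_i,\beta_i$. Then $\mathcal D$ is the minimum of $\sum t_i$ for $\gamma=1$, and $\mathcal R$ is the smallest $\gamma\ge1$ for which $\sum t_i\le0$ is feasible. Both are second-order cone programs, and their optimal gains give minimax estimators.

Without (14), these are the structured problems of [1] with known $C_x$. Unknown noise eigenvectors thus add one constraint per pair of coordinates.

*Proof:* Both worst case regrets are convex in $G$ and invariant under simultaneous sign changes of signal and measurement coordinates. Following the symmetry argument of [1, Lemma 2], we average over these signs to obtain a diagonal optimal $G$. Taking real parts of its gains does not increase the MSE.

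For such $G$, up to a term independent of $C$,
$$\mathcal L_\gamma(G,C)=\operatorname{Tr}(G^*GC)+\gamma\operatorname{Tr}\big(HC_x^2H^*(X+C)^{-1}\big),\qquad X=\operatorname{diag}(\lambda_i).$$
This is convex in $C$. Its maximum is therefore attained on the set $\mathcal E$ of Hermitian matrices with eigenvalues in $\{L,U\}$. Since $HC_x^2H^*$ equals $cX$ or $X^2/c$, the following lemma applies.

**Lemma 1 (pairing):** Let $X\ge0$ and $M$ be real diagonal matrices, and let $q$ be a real polynomial of degree at most two. Then
$$\Phi(C)=\operatorname{Tr}(MC)+\operatorname{Tr}\big(q(X)(X+C)^{-1}\big)$$
has a maximizer over $\mathcal E$ that is, up to a permutation of coordinates, block diagonal with blocks of size at most two.

*Proof:* See Appendix A. $\square$

A block of size one contributes at most $\phi_i=\max(f_i(L),f_i(U))$ to $\mathcal L_\gamma$. A nonscalar block on coordinates $i,j$ equals $LI+(U-L)vv^*$ for a unit vector $v$. With $p=|v_i|^2$, the matrix inversion lemma gives its contribution as
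$$p[f_i(U)+f_j(L)]+(1-p)[f_i(L)+f_j(U)]+\frac{\gamma w_{ij}\,p(1-p)}{pb_i+(1-p)b_j}. \tag{15}$$
Let $\phi_{ij}$ be the maximum of (15) over $0\le p\le1$. By Lemma 1, $\max_C\mathcal L_\gamma$ is the largest total weight of a partition into singletons, weighted by $\phi_i$, and pairs, weighted by $\phi_{ij}$.

For $t_i\ge\phi_i$, give $\alpha_i,\beta_i$ their largest values in (13). Then $t_i+t_j\ge\phi_{ij}$ is equivalent to
$$\big(pb_i+(1-p)b_j\big)\left(\frac{\alpha_i+\beta_j}{p}+\frac{\beta_i+\alpha_j}{1-p}\right)\ge\gamma w_{ij},\qquad 0<p<1.$$
The infimum of the left side is $S_{ij}$, so this is (14).

**Lemma 2:** The largest partition weight equals the minimum of $\sum t_i$ subject to $t_i\ge\phi_i$ and $t_i+t_j\ge\phi_{ij}$.

*Proof:* See Appendix B. $\square$

This proves both characterizations. Finally, (13) is convex quadratic, and for $A,B\ge0$ the inequality $(\sqrt A+\sqrt B)^2\ge\gamma w$ holds exactly when $A+B+2\xi\ge\gamma w$ for some $\xi$ with $\xi^2\le AB$. These are second-order cone constraints. $\square$

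## VI. COMPARISON WITH THE STRUCTURED SOLUTION

Theorem 4 identifies when knowledge of the noise eigenvectors is unnecessary.

**Corollary 1:** In the setting of Theorem 4, $\mathcal D$ equals the minimax difference regret over diagonal $C$ if and only if all $w_{ij}\le0$. For $C_x=cI$, this means that $n=m$ and $\lambda_i\lambda_j\ge LU$ whenever $\lambda_i\ne\lambda_j$. For $H^*H=cI$, it means that $n=m$ and the signal is white.

*Proof:* The unique structured solution [1, eq. (72)] has $f_i(L)=f_i(U)$. Attaining its value in (13) forces $\alpha_i=\beta_i=0$, so (14) reduces to $w_{ij}\le0$. For a white signal, $w_{ij}$ has the sign of $(\lambda_i-\lambda_j)^2(LU-\lambda_i\lambda_j)$. For $H^*H=cI$, $\nu_i$ strictly increases with $\lambda_i$ while $b_i$ strictly decreases. $\square$

The gap can be large. For diagonal $H$ and $C_x$, a white band, and $n\ge2m$, the structured value and the value (2) are, respectively,
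$$\sum_i\delta_i\lambda_i\left(\frac1{\sqrt{\lambda_i+L}}-\frac1{\sqrt{\lambda_i+U}}\right)^2,\qquad (\sqrt U-\sqrt L)^2\sum_i\frac{\delta_i\lambda_i}{(\lambda_i+L)(\lambda_i+U)}.$$
As the signal variances grow, the first tends to zero and the second tends to $(\sqrt U-\sqrt L)^2\sum_i\sigma_i^{-2}$. Unknown eigenvectors therefore create a regret floor. For orthonormal $H$, this limit agrees with Rao's bound for least squares [10]. In the same limit, (3) tends to the Kantorovich constant $(1+\kappa)^2/(4\kappa)$.

## VII. CONCLUSION

When the noise eigenvectors are unknown, the number of noise-only measurements governs the minimax regret problem. For a known signal covariance and proportional bounds, $m$ such measurements give closed forms, while with $m-1$ the problem is NP-hard. For a white band with $C_x=cI$ or $H^*H=cI$, the worst noise correlates coordinates in disjoint pairs, which yields an exact convex program for every $n$.

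We have not determined whether pairing holds for all diagonal $H$ and $C_x$, nor solved the problem of Theorem 2 when (7) fails.

## APPENDIX A: PROOF OF LEMMA 1

Three devices are adapted from Huang's argument for determinants [11]: perturbing the data so that all maximizers share a diagonal, deriving commuting matrices from stationarity, and using a common eigenvector to generate further maximizers. The commuting pair and the rotation used here are different.

Write $Y=X+C$. On $\mathcal E$ we have $(C-LI)(UI-C)=0$, which gives
$$\operatorname{Tr}\big((X+LI)(X+UI)Y^{-1}\big)=\operatorname{Tr}\big(X+(L+U)I-C\big).$$
After changing $M$, we may thus assume $q(X)=q_0I+q_1X$.

The maxima over $\mathcal E$ and over its block diagonal subset are continuous in $(X,M)$. We may therefore assume that $X$ has distinct diagonal entries and that the convex function $M\mapsto\max_{\mathcal E}\Phi$ is differentiable at $M$. The diagonal of any maximizer is a subgradient, so *all maximizers have the same diagonal*.

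Let $C$ be a maximizer, and put $J=Y^{-1}q(X)Y^{-1}$ and $F=M-J$. Stationarity under unitary conjugation gives $[C,F]=0$. Since $[X,M]=0$ and $[Y,J]=q_1[X,Y^{-1}]$, the Hermitian matrix
$$A=2F+J+\tfrac12q_1Y^{-1}$$
satisfies
$$[X-C,A]=-2[C,F]-[Y,J]+q_1[X,Y^{-1}]=0.$$

Restrict all matrices to a diagonal block of $C$ that has size at least two and cannot be split by permuting coordinates. We show that its size is two.

Let $P$ project onto the eigenspace of $C$ for $U$, and partition matrices according to $P$ and $I-P$. Since $X$ has distinct entries and $C$ is not diagonal, $Y_{12}\ne0$. Hence
$$\operatorname{Tr}\big((X-C)PY^{-1}(I-P)\big)=-\operatorname{Tr}\big(Y_{21}Y_{11}^{-1}Y_{12}(Y^{-1})_{22}\big)<0.$$
Evaluating this trace in a common eigenbasis of $X-C$ and $A$, we find a common eigenvector $\psi$ with
$$\psi^*PY^{-1}(I-P)\psi\ne0. \tag{16}$$

The plane $\mathcal P=\operatorname{span}\{P\psi,(I-P)\psi\}$ is invariant under $C$. It contains $\psi$, $X\psi$, and $Y\psi$. Denote compression to $\mathcal P$ by a hat, and define on this plane
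$$R=\widehat{Y^{-1}},\quad \tilde X=R^{-1}-\hat C,\quad N=R^{-1}\hat JR^{-1},\quad \rho=\det R,\quad \tau=\operatorname{Tr}(NR).$$
Because $Y\psi$ and $q(X)\psi$ lie in $\mathcal P$,
$$R^{-1}\psi=Y\psi,\qquad \tilde X\psi=X\psi,\qquad N\psi=q(X)\psi.$$
The adjugate identities for $2\times2$ matrices give
$$R=\rho\big(\operatorname{Tr}(R^{-1})I-\tilde X-\hat C\big),\qquad \hat J=RNR=\tau R+\rho\big(N-\operatorname{Tr}(N)I\big). \tag{17}$$

Choose a unit vector $\chi\in\mathcal P$ orthogonal to $\psi$, and put $\ell(B)=\chi^*B\psi$. Then $\zeta=\ell(\hat C)=\ell(\tilde X)$ is nonzero, because $\psi$ is not an eigenvector of $C$. By (17),
$$\ell(R)=-2\rho\zeta,\qquad \ell(\hat J)=(q_1-2\tau)\rho\zeta.$$
Thus $\ell(\hat A)=0$ yields $\ell(\hat F)=\tau\rho\zeta$. Since $\hat F$ commutes with $\hat C$, it is a linear combination of $I$ and $\hat C$. Consequently,
$$\hat F-\tau\rho\hat C\ \text{ is a multiple of }I. \tag{18}$$

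Let $Z$ be any unitary on $\mathcal P$ that commutes with $\tilde X$, and let $\Delta=Z\hat CZ^*-\hat C$, extended by zero off $\mathcal P$. Then $C+\Delta\in\mathcal E$, and on $\mathcal P$ we have $\operatorname{Tr}\Delta=\operatorname{Tr}(\tilde X\Delta)=0$ and $\det(I+R\Delta)=1$. In dimension two, the last equality gives
$$\Delta(I+R\Delta)^{-1}=\Delta-\operatorname{Tr}(R\Delta)R^{-1}.$$
By the matrix inversion lemma, (17), and (18),
$$\Phi(C+\Delta)-\Phi(C)=\operatorname{Tr}\big((\hat F+\tau R)\Delta\big)=\operatorname{Tr}\big((\hat F-\tau\rho\hat C)\Delta\big)=0.$$
So $C+\Delta$ is also a maximizer, and $\Delta$ has zero diagonal in the original coordinates.

Let $\varphi_1,\varphi_2\in\mathcal P$ be orthonormal eigenvectors of $\tilde X$. By (16), $\hat C$ does not commute with $R$, and hence not with $\tilde X$. Thus $a=\varphi_1^*C\varphi_2\ne0$. The choices of $Z$ give
$$\Delta=(e^{i\theta}-1)a\,\varphi_1\varphi_2^*+(e^{-i\theta}-1)\bar a\,\varphi_2\varphi_1^*,\qquad\theta\in\mathbb R.$$
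All these matrices have zero diagonal, so $\varphi_1$ and $\varphi_2$ have disjoint supports.

Both occur in the expansion of $\psi$, since $\ell(\tilde X)\ne0$. As $X$ is diagonal, the equation $X\psi=\tilde X\psi$ now shows that each $\varphi_k$ is an eigenvector of $X$. Hence $\mathcal P$ is a coordinate plane. It is invariant under $C$, so the block has size two. $\square$

## APPENDIX B: PROOF OF LEMMA 2

Every feasible $\sum t_i$ bounds every partition weight. Take an optimal $t$, and put $\alpha_i=t_i-f_i(L)$ and $\beta_i=t_i-f_i(U)$.

The dual linear program is a maximum weight fractional matching on the edges with $\phi_{ij}-\phi_i-\phi_j>0$. It has an optimal solution supported on disjoint edges and odd cycles [15, Ch. 30]. By complementary slackness, $t_i+t_j=\phi_{ij}$ on this support, and $t_i=\phi_i$ at uncovered vertices. On each supporting edge, $w_{ij}>0$ and (15) is maximized at an interior $p$. Hence $S_{ij}=\gamma w_{ij}$.

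The values of $b$ cannot alternate up and down around an odd cycle. Each cycle therefore has consecutive vertices $i,j,k$ with $b_i<b_j<b_k$. By (14),
$$\frac{S_{ij}}{b_j-b_i}+\frac{S_{jk}}{b_k-b_j}=\gamma(\nu_i-\nu_k)\le\frac{S_{ik}}{b_k-b_i}. \tag{19}$$
Subadditivity of the square root bounds the right side by
$$\frac{(\sqrt{b_i\alpha_i}+\sqrt{b_k\alpha_k})^2}{b_k-b_i}+\frac{(\sqrt{\beta_i/b_i}+\sqrt{\beta_k/b_k})^2}{1/b_i-1/b_k}+\frac{2\sqrt{b_ib_k}}{b_k-b_i}\left(\sqrt{\alpha_i\beta_i}+\sqrt{\alpha_k\beta_k}\right).$$
Apply the Cauchy–Schwarz inequality to the first two terms, splitting their denominators at $b_j$ and $1/b_j$. In the third, use that $\sqrt{bb'}/(b'-b)$ decreases with $b'/b>1$. The resulting upper bound is
$$\frac{(\sqrt{b_i\alpha_i}+\sqrt{b_j\beta_i})^2}{b_j-b_i}+\frac{(\sqrt{b_j\beta_k}+\sqrt{b_k\alpha_k})^2}{b_k-b_j}.$$
This is the left side of (19) evaluated at $\alpha_j=\beta_j=0$. That side is strictly increasing in both variables, so both vanish, and $t_j=\phi_j$.

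Leave $j$ as a singleton and pair the remaining vertices along the cycle. Doing this for every cycle gives a partition of weight $\sum t_i$. $\square$

## REFERENCES

[1] Y. C. Eldar, "Robust competitive estimation with signal and noise covariance uncertainties," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation of random parameters," *IEEE Trans. Signal Process.*, vol. 52, pp. 1931–1946, 2004.

[3] Y. C. Eldar and N. Merhav, "Minimax MSE-ratio estimation with signal covariance uncertainties," *IEEE Trans. Signal Process.*, vol. 53, pp. 1335–1347, 2005.

[4] S. A. Kassam and H. V. Poor, "Robust techniques for signal processing: A survey," *Proc. IEEE*, vol. 73, pp. 433–481, 1985.

[5] R. Mittelman and E. L. Miller, "Robust estimation of a random parameter in a Gaussian linear model with joint eigenvalue and elementwise covariance uncertainties," *IEEE Trans. Signal Process.*, vol. 58, 2010.

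[6] S. Nietert and D. Kuhn, "Regret-optimal Wasserstein-robust linear regression," arXiv:2610.42109, 2026.

[7] W. S. Cleveland, "Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series," *Ann. Math. Statist.*, vol. 42, 1971.

[8] P. Bloomfield and G. S. Watson, "The inefficiency of least squares," *Biometrika*, vol. 62, 1975.

[9] M. Knott, "On the minimum efficiency of least squares," *Biometrika*, vol. 62, 1975.

[10] C. R. Rao, "The inefficiency of least squares: Extensions of the Kantorovich inequality," *Linear Algebra Appl.*, vol. 70, 1985.

[11] H. Huang, "The Marcus–de Oliveira conjecture for one spectrum on a circle or a line," arXiv:2612.30246, 2026.

[12] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," arXiv:1205.4484, 2012.

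[13] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco: Freeman, 1979.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Berlin: Springer, 2003.
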